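\documentclass[leqno]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ul}{\underline}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xmin}{x_{\min}}
\newcommand{\xmax}{x_{\max}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\imax}{i_{\max}}
\newcommand{\kmax}{k_{\max}}
\newcommand{\n}[1]{\|#1\|_\infty}

\title{One Stability Estimate: a Short Proof\\
from the Wave Equation to Its Floating-Point Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A numerical program makes errors of two kinds, due to discretization and to
rounding. Boldo, Cl\'ement, Filli\^atre, Mayero, Melquiond, and Weis bounded
both for a C program that implements the centered explicit scheme for the 1D
wave equation with constant velocity. They use an energy method, an automated
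floating-point prover, creative telescoping, and the Askey--Gasper inequality.
We give a short, self-contained proof of their error bounds, in the same
setting: a sufficiently regular solution, a fine enough grid, the CFL
condition, and the preconditions of the program. Both errors are controlled by
one stability estimate in the maximum norm, which comes from the trace of a
product of four $2\times2$ matrices. The proof is a pen-and-paper one and has
not been mechanized.

\medskip\noindent
\textbf{Keywords:} acoustic wave equation, maximum-norm stability, discrete
fundamental solution, rounding error analysis.
\end{abstract}

\section{Introduction}

The output of a simulation is two steps away from the solution of the equation
being simulated. Replacing the equation by a numerical scheme causes a
\emph{method error}, and running the scheme in floating-point arithmetic causes
a \emph{round-off error}. A correctness proof has to bound both, and to show
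that the program does not fail at runtime.

Boldo et al.~\cite{trust,jar} carried this out for the centered explicit scheme
for the one-dimensional wave equation. They bound the method error through a
discrete energy. For the round-off error, following~\cite{ropes}, they bound
the local errors with the Gappa prover and convolve them with the discrete
fundamental solution, which must then be shown to be nonnegative. This is the
hardest step, and the one they did not check in Coq. The argument, due to
Kauers and Pillwein, expresses that solution as a sum of Jacobi polynomials and
applies the Askey--Gasper inequality~\cite{AG}. The necessary identity is
proved in \cite[Appendix~C]{trust} with Zeilberger's algorithm. Mezzarobba
\cite[Section~11]{mezz} later recast the propagation of round-off errors in
terms of generating series, starting from the same local bounds.

This article simplifies the proof in two ways. First, we read the
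nonnegativity off a trace, with no special function and no hypergeometric
identity. Second, the resulting stability estimate also bounds the method
error, so that the energy analysis is no longer needed. What remains is three
Taylor expansions and a count of roundings, which we do by hand. We use no
result of the works cited. The bounds obtained are slightly stronger than the
original ones: they all hold in the maximum norm, and the constant for the
method error is uniform for Courant numbers up to and including~$1$. Our
subject is the mathematical theorem of~\cite{trust}; we do not provide a new
mechanization.

Section~\ref{sec:wave} sets up the problem and states the theorem.
Section~\ref{sec:conv} treats the method error, Section~\ref{sec:round} the
round-off error, and Section~\ref{sec:prog} the whole program.
Section~\ref{sec:disc} compares the argument with other positivity proofs and
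credits its ingredients.

\section{Numerical Scheme for the Wave Equation}
\label{sec:wave}

\subsection{Continuous Equation}

Let $c>0$, $\Omega=[\xmin,\xmax]$, and $L=\xmax-\xmin$. Let $p$ satisfy, for
$x\in\Omega$ and $t\in[0,\tmax]$,
\begin{gather*}
  \partial_t^2p=c^2\partial_x^2p,\qquad p(\xmin,t)=p(\xmax,t)=0,\\
  p(x,0)=p_0(x),\qquad \partial_tp(x,0)=p_1(x).
\end{gather*}
Write $\mathrm{TP}_n(p,\mathbf x)$ for the Taylor polynomial of degree~$n$
of~$p$ at~$\mathbf x$. As in~\cite{trust}, we assume that $p$ is
\emph{sufficiently regular}: for $n=3,4$ there are $\alpha_n,C_n>0$ such that
\begin{equation}\label{eq:reg}
  |p(\mathbf x+\mathbf h)-\mathrm{TP}_{n-1}(p,\mathbf x)(\mathbf h)|
  \le C_n\|\mathbf h\|^n
\end{equation}
whenever $\mathbf x$ and $\mathbf x+\mathbf h$ lie in $\Omega\times[0,\tmax]$
and the Euclidean norm $\|\mathbf h\|$ is at most $\alpha_n$.

\subsection{Discrete Equations}

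The grid points are $(x_i,t^k)=(\xmin+i\Delta x,k\Delta t)$ for
$0\le i\le\imax$ and $0\le k\le\kmax$, where $\imax\Delta x=L$ and
$\kmax\Delta t\le\tmax$. The Courant number is
$\mathrm{CN}=c\Delta t/\Delta x$, and we put $a=\mathrm{CN}^2$. We assume the
CFL condition $\mathrm{CN}\le1$ throughout.

A \emph{grid vector} is a real sequence $(q_i)_{i\in\mathbb Z}$ that is odd and
$2\imax$-periodic. It vanishes at $0$ and $\imax$, and is determined by its
interior values $q_1,\dots,q_{\imax-1}$, which are arbitrary. This is the
method of images. We use the norm $\n q=\max_i|q_i|$, which controls the norm
used in~\cite{trust}:
\begin{equation}\label{eq:norm}
  \|q\|_{\Delta x}=\Bigl(\sum_{0<i<\imax}q_i^2\,\Delta x\Bigr)^{1/2}
  \le\sqrt L\,\n q.
\end{equation}
Let $S$ be the shift, $(Sq)_i=q_{i+1}$, and let
\[
  D=S-2+S^{-1},\qquad \mu(X)=2(1-a)+a(X+X^{-1}),\qquad M=\mu(S)=2+aD.
\]
The operators $D$ and $M$ preserve grid vectors, and $\n{Mq}\le2\n q$.

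Let $\bar p^k$ and $\bar p_1$ be the grid vectors with interior values
$p(x_i,t^k)$ and $p_1(x_i)$. The centered explicit scheme is
\begin{equation}\label{eq:scheme}
  p^0=\bar p^0,\qquad p^1=\tfrac12Mp^0+\Delta t\,\bar p_1,\qquad
  p^{k+1}=Mp^k-p^{k-1}\quad(k\ge1).
\end{equation}
The \emph{residuals} of any sequence $q^0,q^1,\dots$ of grid vectors are
\[
  f^l=q^l-Mq^{l-1}+q^{l-2}\quad(l\ge0),\qquad\text{where }q^{-1}=q^{-2}=0.
\]

\subsection{C Program}

Here is the program of~\cite{trust}, without its comments. The integers
\texttt{ni} and \texttt{nk} hold $\imax$ and $\kmax$.
\begin{verbatim}
  dx = 1./ni;  a1 = dt/dx*v;  a = a1*a1;
  p = array2d_alloc(ni+1, nk+1);
  p[0][0] = 0.;
  for (i=1; i<ni; i++) p[i][0] = p0(i*dx);
  p[ni][0] = 0.;  p[0][1] = 0.;
  for (i=1; i<ni; i++) {
    dp = p[i+1][0] - 2.*p[i][0] + p[i-1][0];
    p[i][1] = p[i][0] + 0.5*a*dp;
  }
  p[ni][1] = 0.;
  for (k=1; k<nk; k++) {
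    p[0][k+1] = 0.;
    for (i=1; i<ni; i++) {
      dp = p[i+1][k] - 2.*p[i][k] + p[i-1][k];
      p[i][k+1] = 2.*p[i][k] - p[i][k-1] + a*dp;
    }
    p[ni][k+1] = 0.;
  }
\end{verbatim}
Floating-point operations are performed as written, in IEEE-754 binary64
arithmetic with rounding to nearest. We put $u=2^{-53}$ and underline
floating-point values. Thus $\ul{\Delta t}$, $\ul a$, and $\ul p_i^k$ are the
contents of \texttt{dt}, \texttt{a}, and \texttt{p[i][k]}.

\subsection{Program Specification}
\label{sec:spec}

The following preconditions are taken from \cite[Sections 3.4, 3.5, 6.1, and
Appendix~B]{trust}:
\begin{itemize}
\item $\Omega=[0,1]$, $p_1=0$, and $|p|\le1$;
\item $2\le\imax\le2^{31}-2$ and $2\le\kmax\le7598581$;
\item \texttt{v} equals $c$, and $2^{-500}\le\mathrm{CN}\le1-2^{-50}$;
\item $2^{-1000}\le\Delta t\le1$ and
  $|\Delta t-\ul{\Delta t}|\le4u\,\ul{\Delta t}$;
\item \texttt{array2d\_alloc} returns a valid array with disjoint rows;
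\item on an argument within $\frac52u$ of $x_i$, the function \texttt{p0}
  returns a value within $28u$ of $p_0(x_i)$.
\end{itemize}
The errors are expressed in terms of
\[
  K=C_3\tmax+(1+c^2)C_4\tmax^2,\qquad \eta=K(\Delta x^2+\Delta t^2),\qquad
  \rho_k=76\cdot2^{-53}(k+1)(k+2).
\]

\begin{theorem}\label{th:main}
Assume that $p$ is sufficiently regular, that $\mathrm{CN}\le1$, and that
$\sqrt{\Delta x^2+\Delta t^2}\le\min(\alpha_3,\alpha_4)$. Then the following
hold for $0\le k\le\kmax$.
\begin{enumerate}
\item[(i)] \emph{Method error.} We have $\n{\bar p^k-p^k}\le\eta$.
\item[(ii)] \emph{Round-off error.} Under the preconditions, if the computed
  values $\ul p_i^l$ lie in $[-2,2]$, then $\n{\ul p^k-p^k}\le\rho_k$. They do
  lie in $[-2,2]$ as soon as $\eta\le\frac12$.
\item[(iii)] \emph{Safety and total error.} Under the preconditions, and for
  any value of~$\eta$, the program terminates without runtime error and
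  $\n{\ul p^k-\bar p^k}\le2\eta+\rho_k$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:orig} derives the statements of~\cite{trust}, with their
constants, from this theorem.

\section{Proof of Convergence of the Scheme}
\label{sec:conv}

\subsection{Consistency}

Put $e^k=\bar p^k-p^k$ and $\tau=C_4\Delta t^2(\Delta t^2+c^2\Delta x^2)$.

\begin{lemma}\label{lm:cons}
Under the assumptions of Theorem~\ref{th:main}, the residuals of $(e^k)$
satisfy $f^0=0$, $\n{f^1}\le C_3\Delta t^3+\tau$, and $\n{f^l}\le2\tau$ for
$2\le l\le\kmax$.
\end{lemma}

\begin{proof}
By Equation~\eqref{eq:scheme}, we have $f^0=0$ and, for $l\ge1$,
\[
  f^1=\bar p^1-\bar p^0-\Delta t\,\bar p_1-\tfrac a2D\bar p^0,\qquad
  f^{l+1}=\bar p^{l+1}-2\bar p^l+\bar p^{l-1}-aD\bar p^l.
\]
At an interior point $x_i$, Equation~\eqref{eq:reg} gives
\begin{align*}
  |\bar p_i^1-\bar p_i^0-\Delta t\,p_1(x_i)
    -\tfrac12\Delta t^2\,\partial_t^2p(x_i,0)|&\le C_3\Delta t^3,\\
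  |\bar p_i^{l+1}-2\bar p_i^l+\bar p_i^{l-1}
    -\Delta t^2\,\partial_t^2p(x_i,t^l)|&\le2C_4\Delta t^4&&(l\ge1),\\
  |(D\bar p^l)_i-\Delta x^2\,\partial_x^2p(x_i,t^l)|&\le2C_4\Delta x^4&&(l\ge0).
\end{align*}
Since $a\Delta x^2=c^2\Delta t^2$, the second derivatives cancel by the wave
equation, and the remainders give the stated bounds.
\end{proof}

\subsection{Stability}

The discrete fundamental solution consists of the coefficients of the Laurent
polynomials
\begin{equation}\label{eq:Lambda}
  \Lambda_{-1}=0,\qquad\Lambda_0=1,\qquad
  \Lambda_{k+1}(X)=\mu(X)\Lambda_k(X)-\Lambda_{k-1}(X).
\end{equation}

\begin{lemma}\label{lm:pos}
For $0\le a\le1$ and $k\ge0$, the coefficients of $\Lambda_k$ are nonnegative
and their sum is $k+1$.
\end{lemma}

\begin{proof}
Since $\mu(1)=2$, we have $\Lambda_k(1)=k+1$.

For a complex $2\times2$ matrix $G$, let $G^{[k]}$ describe the effect of the
substitution $G$ on the monomials of degree~$k$:
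\[
  (G_{00}y+G_{01}z)^{k-m}(G_{10}y+G_{11}z)^m
  =\sum_{n=0}^kG^{[k]}_{mn}\,y^{k-n}z^n\qquad(0\le m\le k).
\]
Composing substitutions gives $(GH)^{[k]}=G^{[k]}H^{[k]}$, so conjugating $G$
does not change $\chi_k=\tr G^{[k]}$. If $G$ is triangular with diagonal
entries $\beta,\gamma$, then $G^{[k]}$ is triangular with diagonal entries
$\beta^{k-m}\gamma^m$. Hence $\chi_k=\sum_{m=0}^k\beta^{k-m}\gamma^m$ for every
$G$ with eigenvalues $\beta,\gamma$. With $\chi_{-1}=0$, it follows that
\begin{equation}\label{eq:chi}
  \chi_0=1,\qquad\chi_{k+1}=(\tr G)\,\chi_k-(\det G)\,\chi_{k-1}.
\end{equation}

Now let $r=\sqrt{1-a}$, $s=\sqrt a$, and $X\ne0$, and take
\[
  G=ZRZ^{-1}R,\qquad
  Z=\begin{pmatrix}1&0\\0&X\end{pmatrix},\qquad
  R=\begin{pmatrix}r&s\\s&-r\end{pmatrix}.
\]
Then $\det G=1$ and $\tr G=2r^2+s^2(X+X^{-1})=\mu(X)$, so that
Equations~\eqref{eq:Lambda} and~\eqref{eq:chi} coincide. As $Z^{[k]}$ is
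diagonal with entries $X^m$, we obtain
\begin{equation}\label{eq:trace}
  \Lambda_k(X)=\tr G^{[k]}=\sum_{m,n=0}^kR^{[k]}_{mn}R^{[k]}_{nm}\,X^{m-n}.
\end{equation}
Finally, the binomial theorem gives
\[
  \sum_{m,n}\binom kmR^{[k]}_{mn}\,w^mz^n=(r+sz+sw-rwz)^k,
\]
which is symmetric in $w$ and $z$. Thus
$\binom kmR^{[k]}_{mn}=\binom knR^{[k]}_{nm}$. These numbers are real, so every
product $R^{[k]}_{mn}R^{[k]}_{nm}$ in Equation~\eqref{eq:trace} is nonnegative.
\end{proof}

\begin{lemma}\label{lm:stab}
If $\mathrm{CN}\le1$, every sequence of grid vectors $(q^k)$ with residuals
$(f^l)$ satisfies
\[
  \n{q^k}\le\sum_{l=0}^k(k+1-l)\,\n{f^l}.
\]
\end{lemma}

\begin{proof}
From $q^k=f^k+\mu(S)q^{k-1}-q^{k-2}$ and Equation~\eqref{eq:Lambda}, induction
gives $q^k=\sum_{l=0}^k\Lambda_{k-l}(S)f^l$. By Lemma~\ref{lm:pos}, the
operator $\Lambda_{k-l}(S)$ is a combination of shifts with nonnegative weights
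of sum $k+1-l$.
\end{proof}

\subsection{Convergence}

Lemmas~\ref{lm:cons} and~\ref{lm:stab}, together with $k\Delta t\le\tmax$, give
\[
  \n{e^k}\le k(C_3\Delta t^3+\tau)+k(k-1)\tau
  \le C_3\tmax\Delta t^2+C_4\tmax^2(\Delta t^2+c^2\Delta x^2)\le\eta.
\]
This proves Theorem~\ref{th:main}(i).

\section{Proof of Boundedness of the Round-off Error}
\label{sec:round}

From now on, the preconditions are assumed. We use three basic properties of
rounding to nearest in the absence of overflow. It is monotone. In the normal
range, its relative error is at most~$u$. On $[-2^{j+1},2^{j+1}]$ with $j\ge0$,
its absolute error is at most $2^ju$, subnormal results included.

\subsection{Local Round-off Errors}

\begin{lemma}\label{lm:init}
We have $2^{-1001}\le\ul a\le1$, $|\ul a-a|\le16u$, and
$\n{\ul p^0-p^0}\le28u$.
\end{lemma}

\begin{proof}
The preconditions keep the results of the four operations on the first line of
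the program in $[2^{-1001},2^{32}]$, hence in the normal range. Therefore
\[
  \frac{\ul a}{a}
  =\left(\frac{(1+\epsilon_2)(1+\epsilon_3)}{(1+\theta)(1+\epsilon_1)}\right)^2
  (1+\epsilon_4),\qquad|\epsilon_j|\le u,\quad|\theta|\le4u,
\]
where $\Delta t=(1+\theta)\ul{\Delta t}$. This ratio and its inverse are both
at least $(1-u)^7(1-4u)^2\ge1-15u$. So $|\ul a/a-1|\le16u$, and
$\ul a\le(1-8u)^2(1+16u)\le1$.

The product $i\,\ul{\Delta x}=x_i(1+\epsilon_1)$ is within $u$ of $x_i$, and
rounding it adds an error of at most~$u$. The specification of \texttt{p0}
thus applies.
\end{proof}

In the next two lemmas, $B$ is a power of two with $1\le B\le2^{24}$. The case
considered in~\cite{trust} is $B=1$.

\begin{lemma}\label{lm:local}
Let $k\ge1$, and assume that $\n{\ul p^l}\le2B$ for all $l<k$. Then $\ul p^k$
is computed without overflow, and
\[
  \n{\ul p^1-\tfrac12M\ul p^0}\le80Bu\quad(k=1),\qquad
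  \n{\ul p^k-M\ul p^{k-1}+\ul p^{k-2}}\le152Bu\quad(k\ge2).
\]
\end{lemma}

\begin{proof}
The multiplications by $2$ and the product \texttt{0.5*a} are exact. Every
operation has a result of modulus at most $8B$, except the last addition when
$k\ge2$, for which the bound is $16B$. By monotonicity, these bounds hold both
before and after rounding. So each rounding costs at most $4Bu$, and that last
addition at most $8Bu$. The errors made in \texttt{dp} are not amplified, since
$a\le1$.

For $k\ge2$, using $\ul a$ instead of $a$ as the factor of \texttt{dp} costs at
most $16u\cdot8B=128Bu$. There are five roundings: two in \texttt{dp}, then a
subtraction, a product, and the last addition. The total is at most
$(128+4\cdot4+8)Bu=152Bu$. For $k=1$, the factor is halved and there are four
roundings, which gives $(64+4\cdot4)Bu=80Bu$.
\end{proof}

\subsection{Global Round-off Error}

Put $\Delta^k=\ul p^k-p^k$.

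\begin{lemma}\label{lm:global}
If $\n{\ul p^l}\le2B$ for all $l<k$, then $\n{\Delta^k}\le B\rho_k$.
\end{lemma}

\begin{proof}
By Equation~\eqref{eq:scheme}, the residuals of $(\Delta^l)$ are
\[
  f^0=\Delta^0,\qquad
  f^1=(\ul p^1-\tfrac12M\ul p^0)-\tfrac12M\Delta^0,\qquad
  f^l=\ul p^l-M\ul p^{l-1}+\ul p^{l-2}\quad(l\ge2).
\]
By Lemmas~\ref{lm:init} and~\ref{lm:local}, those with $l\le k$ have norm at
most $152Bu$. Lemma~\ref{lm:stab} then gives
$\n{\Delta^k}\le152Bu\,(k+1)(k+2)/2=B\rho_k$.
\end{proof}

The case $B=1$ is the first assertion of Theorem~\ref{th:main}(ii).

\section{Proof of the C Program}
\label{sec:prog}

\subsection{Range and Safety}

Let $P=\max_{k\le\kmax}\n{p^k}$, and let $B$ be the least of $1,2,4,\dots$
such that $P\le\frac32B$. The residuals of $(p^k)$ are
$p^0,-\frac12Mp^0,0,0,\dots$, so Lemma~\ref{lm:stab} gives
$P\le2\kmax+1<2^{24}$. Hence $B\le2^{24}$. Moreover,
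\[
  \rho_k\le76\cdot2^{-53}\,(7.6\cdot10^6)^2<\tfrac12\qquad(k\le\kmax).
\]
If $\n{\ul p^l}\le2B$ for all $l<k$, then Lemma~\ref{lm:global} gives
$\n{\ul p^k}\le P+B\rho_k\le2B$. By induction, no floating-point overflow
occurs, and
\begin{equation}\label{eq:range}
  \n{\ul p^k}\le2B,\qquad\n{\Delta^k}\le B\rho_k\qquad(0\le k\le\kmax).
\end{equation}
By Theorem~\ref{th:main}(i), we also have $P\le1+\eta$. So $B=1$ when
$\eta\le\frac12$, which completes the proof of Theorem~\ref{th:main}(ii).

The other safety properties are read off the code. Both divisors are positive,
and every loop counter increases to a fixed bound. All indices lie in
$[0,\imax]\times[0,\kmax]$, every entry is written before it is read, and no
integer exceeds $2^{31}-1$.

\subsection{Total Error}

We claim that $(B-1)/2\le\eta$. This is clear if $B=1$. If $B\ge2$, minimality
gives $\frac34B<P\le1+\eta$, so $(B-1)/2\le\frac34B-1<\eta$. With
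Equation~\eqref{eq:range} and $\rho_k<\frac12$, we conclude that
\[
  \n{\ul p^k-\bar p^k}\le\eta+B\rho_k\le\eta+\rho_k+\frac{B-1}2\le2\eta+\rho_k.
\]
The proof of Theorem~\ref{th:main} is complete.\qed

\subsection{Recovering the Original Statements}
\label{sec:orig}

\emph{Convergence.} Part~(i) and Equation~\eqref{eq:norm} give convergence of
order $(2,2)$, uniformly on $[0,\tmax]$. This is \cite[Theorem~4.1]{trust},
which assumes $\mathrm{CN}\le1-\xi$ for some $0<\xi<1$.

\medskip\noindent
\emph{Total error.} The bound of \cite[Section~6.1]{trust} is
\begin{equation}\label{eq:orig}
  \|\ul p^k-\bar p^k\|_{\Delta x}
  \le C_e(\Delta x^2+\Delta t^2)+\frac{C_\Delta}{\Delta t^2}
\end{equation}
for $\sqrt{\Delta x^2+\Delta t^2}\le\min(1,\tmax/2,\alpha_3,\alpha_4)$. Its
constants are
\[
  C_e=4C_2\tmax\sqrt L\Bigl(\frac{C'}{\sqrt2}+2C_2(\tmax+1)C''\Bigr),\qquad
  C_\Delta=234u\,\tmax^2\sqrt{L+1},
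\]
where $C_2=(2\xi(2-\xi))^{-1/2}\ge1/\sqrt2$, $C'\ge C_3$, and
$C''\ge2(1+c^2)C_4$. Hence $C_e\ge2K\sqrt L$. Since $\kmax\ge2$, we also have
$\sqrt L\,\rho_k\le228u\sqrt L\,\kmax^2\le C_\Delta/\Delta t^2$. So part~(iii)
implies Equation~\eqref{eq:orig}, with no additional hypothesis.

\medskip\noindent
\emph{Round-off error.} The bound $78\cdot2^{-53}(k+1)(k+2)$ of
\cite[Theorem~5.2]{trust} is proved there for computed values in $[-2,2]$.
Part~(ii) gives it with $76$ in place of $78$. The annotated program
of~\cite{trust} asserts this range for all grids finer than a positive
threshold \texttt{alpha\_conv}. Part~(ii) provides the explicit threshold
$\min(1,\alpha_3,\alpha_4,(2K)^{-1/2})$.\footnote{The last term does not appear
in the threshold printed in \cite[Section~6.1]{trust}, but the range $[-2,2]$
needs a condition of this kind. For $a=\frac12$ we have
$p_i^6=\sum_{|j|\le6}w_{|j|}p^0_{i+j}$ with
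$128(w_0,\dots,w_6)=(-20,24,-33,28,42,12,1)$. Let $p_0$ consist of thirteen
disjoint smooth bumps of height $\pm1$ with matching signs. Then $|p|\le1$ by
d'Alembert's formula and one may take $\alpha_3=\alpha_4=1$, yet
$p_i^6=75/32>2$. The only purpose of allowing $B>1$ above is to obtain
Equation~\eqref{eq:orig} on such grids too.}

\section{Discussion}
\label{sec:disc}

\subsection{Comparison with Earlier Proofs}

The use of the fundamental solution and of images to propagate round-off errors
comes from \cite{ropes,jar,trust}, as does the induction on the range.
Lemma~\ref{lm:stab} is the estimate behind their round-off bound. Applying it
to the method error as well removes the energy identity, the lower bound on the
energy, the energy estimate with a source term, and the passage from the energy
back to a norm. It also removes the growth of the constant like $1/\xi$.

The statement of Lemma~\ref{lm:pos} is known, and it has proofs shorter than
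the one in~\cite{trust}. Indeed, $\Lambda_k(e^{\mathrm i\theta})$ is the
Chebyshev polynomial $U_k(1-a+a\cos\theta)$. Up to a positive factor, its
Fourier coefficients are the functions used by Weinstein in his proof of the
Bieberbach conjecture; see Koepf and Schmersau~\cite{KS}. Weinstein~\cite{Wei}
obtains their sign from the addition theorem for Legendre polynomials. Ekhad
and Zeilberger~\cite{EZ} replace that theorem by computer-generated
recurrences. Koornwinder~\cite{Koo} obtains the corresponding Askey--Gasper
inequality from positive definite spherical functions. Each of these routes
rests on a further theorem or a machine computation. The proof above needs only
the triangular form of a $2\times2$ matrix and the binomial theorem.

Its ingredients are classical. The matrices $G^{[k]}$ are the symmetric powers
of~$G$, and Equation~\eqref{eq:chi} is the recurrence for their characters,
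equivalent to the $2\times2$ case of MacMahon's master theorem. The closest
earlier argument that we know is that of Ismail and Tamhankar~\cite{IT}; see
also~\cite{GRZ}. They use the master theorem to reprove Koornwinder's result
that
\[
  \bigl(1-(1-a)x-ay-axz-(1-a)yz+xyz\bigr)^{-1}
\]
has nonnegative coefficients. At $(x,y,z)=(T,TX,1/X)$ this function becomes
$\sum_k\Lambda_k(X)T^k$, so Equation~\eqref{eq:trace} can be seen as a direct
form of their positivity mechanism. The entries of $R^{[k]}$ are rescaled
Krawtchouk polynomials. For $a=\frac12$, the products
$R^{[k]}_{mn}R^{[k]}_{nm}$, and the symmetry that gives their sign, appear in
the work of Cohn, Elkies, and Propp on domino tilings
\cite[Proposition~2]{CEP}. We are not aware of an earlier use of these ideas
for the wave scheme.

\subsection{Future Work}

Lemma~\ref{lm:pos} now involves only finite sums and matrices. Formalizing it
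would close the gap left in the Coq development of~\cite{trust}. On the other
hand, the trace formula is tied to a constant velocity and a uniform
one-dimensional grid. For heterogeneous media, the energy method remains
available while our argument does not apply.

\section{Conclusion}

For a sufficiently regular solution, a fine enough grid, and inputs that
satisfy the preconditions, we have reproved the safety of the program
of~\cite{trust} and its bounds on the method, round-off, and total errors. The
three bounds follow from one stability estimate, and that estimate follows from
the trace formula of Equation~\eqref{eq:trace}.

\begin{thebibliography}{99}

\bibitem{AG}
R.~Askey and G.~Gasper.
Positive Jacobi polynomial sums, II.
\emph{Amer. J. Math.}, 98:709--737, 1976.

\bibitem{ropes}
S.~Boldo.
Floats \& Ropes: a case study for formal numerical program verification.
In \emph{ICALP 2009}, LNCS 5556, pages 91--102. Springer, 2009.

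\bibitem{trust}
S.~Boldo, F.~Cl\'ement, J.-C. Filli\^atre, M.~Mayero, G.~Melquiond, and P.~Weis.
Trusting computations: a mechanized proof from partial differential equations
to actual program.
Inria Research Report 8197, 2012. arXiv:1212.6641.

\bibitem{jar}
S.~Boldo, F.~Cl\'ement, J.-C. Filli\^atre, M.~Mayero, G.~Melquiond, and P.~Weis.
Wave equation numerical resolution: a comprehensive mechanized proof of a C
program.
\emph{J. Automated Reasoning}, 50(4):423--456, 2013.

\bibitem{CEP}
H.~Cohn, N.~Elkies, and J.~Propp.
Local statistics for random domino tilings of the Aztec diamond.
\emph{Duke Math. J.}, 85:117--166, 1996.

\bibitem{EZ}
S.~B. Ekhad and D.~Zeilberger.
A high-school algebra, ``formal calculus'', proof of the Bieberbach conjecture
[after L.~Weinstein].
\emph{Contemp. Math.}, 178:113--115, 1994.

\bibitem{GRZ}
J.~Gillis, B.~Reznick, and D.~Zeilberger.
On elementary methods in positivity theory.
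\emph{SIAM J. Math. Anal.}, 14:396--398, 1983.

\bibitem{IT}
M.~E.~H. Ismail and M.~V. Tamhankar.
A combinatorial approach to some positivity problems.
\emph{SIAM J. Math. Anal.}, 10:478--485, 1979.

\bibitem{KS}
W.~Koepf and D.~Schmersau.
Weinstein's functions and the Askey--Gasper identity.
arXiv:math/9603217, 1996.

\bibitem{Koo}
T.~H. Koornwinder.
A group theoretic interpretation of the last part of de Branges' proof of the
Bieberbach conjecture.
\emph{Complex Variables}, 6:309--321, 1986.

\bibitem{mezz}
M.~Mezzarobba.
Rounding error analysis of linear recurrences using generating series.
arXiv:2011.00827, 2020.

\bibitem{Wei}
L.~Weinstein.
The Bieberbach conjecture.
\emph{Internat. Math. Res. Notices}, 1991(5):61--64.

\end{thebibliography}
\end{document}
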